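# Two strongly convergent algorithms for the demicontractive split common fixed point problem, with sharp deterministic bounds on the number of applications of the linear operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two algorithms are given for the consistent split common fixed point problem in Hilbert spaces. The operators $S$ and $T$ are demicontractive with known constants, $I-S$ and $I-T$ are closed at zero, and no spectral information on the bounded linear operator $A$ is required. With tolerances tending to zero, both algorithms converge strongly to the solution of minimum norm. For all large $m$, the first one uses $O(m)$ applications of $A$ and $A^*$ to find approximate fixed points $v$ of $S$ and $w$ of $T$, of any prescribed accuracy, with $\|Av-w\|=O\big((s_m+2^{-m})/\sqrt m\big)$. Here $s_m$ is the $m$-th approximation number of $A$. The second replaces $\sqrt m$ by $m$ when $S$ and $T$ are strictly pseudocontractive and the tolerances are suitably chosen. We also prove matching worst-case lower bounds for deterministic methods. They show that $\sqrt m$ cannot be improved for directed operators with any fixed Lipschitz constant $L>1$, even if evaluations of $S$ and $T$ are free. The complexity of the problem therefore jumps at $L=1$.

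*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 65Y20, 90C25.

*Keywords.* Split common fixed point; demicontractive operator; strong convergence; singular values; oracle complexity.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem asks for a point of a closed convex set $C$ whose image under $A$ lies in a closed convex set $Q$. The standard method for it is Byrne's CQ algorithm [4]. Censor and Segal [6] replaced $C$ and $Q$ by the fixed point sets of operators $S:H_1\to H_1$ and $T:H_2\to H_2$. This gives the split common fixed point problem (SCFP):

$$\text{find } x\in\Omega:=\{x\in Fix(S): Ax\in Fix(T)\}.\tag{1}$$

For demicontractive $S$ and $T$, Moudafi [16] proved weak convergence of the scheme

$$u_n=x_n-\tau A^*(I-T)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nSu_n,\tag{2}$$

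in which $\tau$ depends on $\|A\|$. Cui and Wang [8] removed this dependence, and Boikanyo [3] obtained strong convergence by adding a Halpern step. Berinde [2] studied a related inertial method. Linear rates for CQ-type methods are available under additional regularity assumptions [5].

Our starting point is the work of Thong, Dung, Tham and Duong [19, Theorems 3.6 and 3.8]. They assume that $\Omega\ne\emptyset$, that $S$ and $T$ are demicontractive, and that $I-S$ and $I-T$ are demiclosed at zero. They show that two inertial variants of (2), neither of which uses $\|A\|$, converge strongly to the element $x^*$ of minimum norm in $\Omega$. No rate is given.

To discuss rates, call $(v,w)\in H_1\times H_2$ an *$\varepsilon$-solution* if

$$\|v-Sv\|\le\varepsilon,\qquad\|w-Tw\|\le\varepsilon,\qquad\|Av-w\|\le\varepsilon.\tag{3}$$

If $T$ is $L$-Lipschitz, this gives $\|(I-T)Av\|\le(2+L)\varepsilon$. We call an application of $A$ or $A^*$ a *product*, and an application of $S$ or $T$ an *evaluation*. In inverse problems the products are often the expensive part, and $A$ is often compact. The schemes above perform products at every step. In the worst case they therefore need at least of order $\varepsilon^{-2}$ products, however fast the singular values of $A$ decay (Remark 4.3).

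For other problems, such decay is known to help. This is classical for linear equations [10, Chapter 7], whose complexity is studied in [9, 17]. Liu et al. [14] obtained spectrum-dependent bounds for quadratic and smooth minimization. Karmarkar, O'Carroll and Sidford [11, 12] solved matrix games with $\tilde O(\varepsilon^{-2/3})$ products by learning a low-rank model of the matrix. In those works, constraints are absent or explicitly known. In (1) they are seen only through $S$ and $T$. An approximate fixed point may be far from every fixed point, and an average of approximate fixed points may have a large residual.

This raises the question of how many products the demicontractive SCFP requires. Let $s_m$ be the $m$-th approximation number of $A$, which is its $m$-th singular value if $A$ is compact. Our results are as follows.

1. We obtain strong convergence to $x^*$ under the hypotheses of [19], with demiclosedness weakened to closedness. For large $m$, $O(m)$ products give $\|Av-w\|=O((s_m+2^{-m})/\sqrt m)$, with both fixed point residuals below any prescribed $\delta$. This takes $O(m+\delta^{-2})$ evaluations (Theorem 3.6).
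2. We add a safeguarded momentum step. If $T$ is strictly pseudocontractive, the inner tolerances are small enough, and a residual $\|v-Sv\|\le\eta$ is allowed, then the factor $1/\sqrt m$ improves to $\min\{1/\sqrt m,(1+1/\eta)/m\}$. If $S$ is also strictly pseudocontractive, it improves to $1/m$ (Theorem 3.8).
3. We prove matching lower bounds for deterministic methods that may use any finite number of evaluations (Theorem 4.1 and Corollary 4.2). For example, let $s_j\le j^{-a}$ with $a\ge0$, and let $\|x^*\|\le1$. The worst-case number of products needed for (3) has order $\varepsilon^{-2/(2a+1)}$ for demicontractive operators. It has the same order for directed $L$-Lipschitz operators with any fixed $L>1$, but order $\varepsilon^{-1/(a+1)}$ for nonexpansive operators.

Several ingredients are borrowed. The projection steps follow Haugazeau's method (see [1]) and the shrinking projection method [18]. Minimum-norm iterates with orthogonal residuals go back to Craig [7], and our momentum step is minimal residual smoothing (see [20]). Skipping an expensive oracle during an inner loop is the idea of sliding [13]. The principle that each step either makes progress or improves a low-rank model comes from [11], which is the closest earlier work in technique. To our knowledge, the upper and lower bounds for demicontractive operators, and the jump at $L=1$, are new.

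Section 2 collects definitions and two lemmas. Section 3 contains the algorithms and their analysis, and Section 4 the lower bounds.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $K\subset H$ be nonempty, closed and convex. The point $u=P_K0$ of least norm in $K$ satisfies

$$\langle u,z-u\rangle\ge0,\quad\text{equivalently}\quad\|z-u\|^2\le\|z\|^2-\|u\|^2,\qquad z\in K.\tag{4}$$

**Definition 2.1.** Let $U:H\to H$. The operator $I-U$ is *closed at zero* if $x_n\to x$ and $x_n-Ux_n\to0$ imply $x\in Fix(U)$. It is *demiclosed at zero* if the same conclusion holds when $x_n$ converges to $x$ only weakly.

Closedness at zero follows from demiclosedness. It also holds for every continuous $U$.

**Definition 2.2.** Let $Fix(U)\neq\emptyset$, $F=I-U$ and $0\le\beta<1$. The operator $U$ is called

- *$\beta$-demicontractive* if
$$\langle Fx,x-z\rangle\ge\tfrac{1-\beta}{2}\|Fx\|^2\qquad\forall x\in H,\ z\in Fix(U);\tag{5}$$
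- *$\beta$-strictly pseudocontractive* if
$$\langle Fx-Fz,x-z\rangle\ge\tfrac{1-\beta}{2}\|Fx-Fz\|^2\qquad\forall x,z\in H;\tag{6}$$
- *directed* if $\langle z-Ux,x-Ux\rangle\le0$ for all $x\in H$ and $z\in Fix(U)$.

Directed operators are $0$-demicontractive. Inequality (6) with $\beta=0$ says that $U$ is nonexpansive.

For a $\beta$-demicontractive $U$ and a fixed $0<\kappa\le(1-\beta)/2$, put

$$G_U(x)=\{z\in H:\langle x-Ux,x-z\rangle\ge\kappa\|x-Ux\|^2\}.$$

This set is a closed half-space or all of $H$. By (5) and the Cauchy–Schwarz inequality,

$$Fix(U)\subset G_U(x),\qquad\|x-z\|\ge\kappa\|x-Ux\|\quad\forall z\in G_U(x).\tag{7}$$

In particular, $Fix(U)=\bigcap_xG_U(x)$ is closed and convex.

The approximation numbers of $A$ are

$$s_m=s_m(A)=\inf\{\|A-B\|:B\text{ is bounded and linear},\ \operatorname{rank}B<m\}.$$

They are nonincreasing, and $s_1=\|A\|$.

**Lemma 2.3.** *Let $q_1,\dots,q_m\in H_2$ be nonzero vectors with $\langle q_i,q_j\rangle=\langle AA^*q_i,q_j\rangle=0$ for $i<j$. Then $\min_i\|A^*q_i\|/\|q_i\|\le s_m$.*

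*Proof.* Call the minimum $c$. Both $\{q_i\}$ and $\{A^*q_i\}$ are orthogonal families, so $\|A^*q\|\ge c\|q\|$ on the span of the $q_i$. If $\operatorname{rank}B<m$, this span contains a unit vector $q$ with $B^*q=0$. Hence $\|A-B\|\ge\|A^*q\|\ge c$. □

**Lemma 2.4.** *Let $U$ be $\beta$-strictly pseudocontractive and $0<\kappa\le(1-\beta)/2$. Let $\bar x=\sum_i\lambda_ix_i$ be a finite convex combination with $\|x_i-Ux_i\|\le\delta$ and $\|x_i-\bar x\|\le d$ for all $i$. Then $\|\bar x-U\bar x\|\le\delta+\sqrt{\delta d/\kappa}$.*

*Proof.* Let $F=I-U$. Since $\sum_i\lambda_i(x_i-\bar x)=0$, inequality (6) gives

$$\kappa\sum_i\lambda_i\|Fx_i-F\bar x\|^2\le\sum_i\lambda_i\langle Fx_i,x_i-\bar x\rangle\le\delta d.$$

Thus $\|Fx_i-F\bar x\|\le\sqrt{\delta d/\kappa}$ for some $i$. □

## 3. Strong convergence results

We work under the following conditions.

**Condition 3.1.** *$\Omega\neq\emptyset$.*

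**Condition 3.2.** *$S$ is $\beta$-demicontractive, $T$ is $\mu$-demicontractive, and $I-S$, $I-T$ are closed at zero.*

**Condition 3.3.** *$A:H_1\to H_2$ is bounded and linear.*

Throughout, we write

$$\kappa=\tfrac12(1-\max\{\beta,\mu\}),\qquad x^*=P_\Omega0,\qquad R=\|x^*\|.$$

The first algorithm keeps a finite-dimensional subspace $Y_k\subset H_2$ on which $A^*$ is known. Let $P_k$ be the orthogonal projection onto $Y_k$. An inner loop treats the unknown part $(I-P_k)Ax$ of $Ax$ as a free variable $\gamma_k\xi$. Products are used only after this loop has ended.

**Algorithm 3.4.**

**Initialization:** Choose any $\gamma_1,D_1>0$ and a nonincreasing positive sequence $\{\delta_k\}$. Put $K_1=H_1$, $u_1=0$ and $Y_1=\{0\}$.

**Iterative Steps:** Cycle $k\ge1$ consists of three steps.

**Step 1.** On the Hilbert space $H_1\times Y_k^\perp$ define $M_k(x,\xi)=P_kAx+\gamma_k\xi$. Start from $z^0=(u_k,0)$. Given $z^i=(x^i,\xi^i)$, put $y^i=M_kz^i$ and proceed as follows.

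- If $\|z^i\|^2-\|u_k\|^2\ge D_k$, leave the loop and call the cycle *long*.
- Otherwise evaluate $Sx^i$ and $Ty^i$. If $\|x^i-Sx^i\|\le\delta_k$ and $\|y^i-Ty^i\|\le\delta_k$, leave the loop and call the cycle *short*.
- Otherwise let $z^{i+1}$ be the point $z=(x,\xi)$ of least norm such that
$$\langle u_k,x-u_k\rangle\ge0,\quad\langle z^i,z-z^i\rangle\ge0,\quad x\in G_S(x^i),\quad M_kz\in G_T(y^i),\tag{8}$$
and repeat.

Denote the final $x^i,\xi^i,y^i$ by $x_k,\xi_k,y_k$.

**Step 2.** Compute

$$r_k=Ax_k-y_k,\qquad c_k=\max\left\{\frac{\|A^*\xi_k\|}{\|\xi_k\|},\frac{\|A^*r_k\|}{\|r_k\|}\right\},$$

where $0/0=0$. Let $q_k\in\{\xi_k,r_k\}$ attain the maximum. Call the cycle *good* if $c_k\le\gamma_k$, and *accepted* if it is both good and short.

**Step 3.** Put

$$K_{k+1}=K_k\cap\{x:\langle x_k+\gamma_k^{-1}A^*\xi_k,x\rangle\ge\|x_k\|^2+\|\xi_k\|^2\},\qquad u_{k+1}=P_{K_{k+1}}0,$$

$$Y_{k+1}=Y_k+\operatorname{span}\{\xi_k,\ r_k,\ AA^*q_k,\ Au_{k+1}\},$$

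$$\gamma_{k+1}=\begin{cases}\gamma_k/2&\text{if the cycle is good},\\2\gamma_k&\text{otherwise},\end{cases}\qquad D_{k+1}=\begin{cases}16D_k&\text{if it is good and long},\\D_k/2&\text{otherwise}.\end{cases}$$

**Output:** After cycle $16m$, let $(v_m,w_m)$ be a pair $(x_k,y_k)$ with the smallest $\|r_k\|$ among the accepted cycles $m<k\le16m$. If there is no such cycle, put $(v_m,w_m)=(0,0)$.

**Remark 3.5.** 1. We store an orthonormal basis $\{b_i\}$ of $Y_k$ together with the vectors $A^*b_i$. Since $P_kAx=\sum_i\langle x,A^*b_i\rangle b_i$, both $M_k$ and its adjoint are available without products. A cycle applies $A$ to $x_k$, $A^*q_k$ and $u_{k+1}$. It applies $A^*$ to the four vectors added to $Y_k$. Hence it uses at most seven products.

2. The projection in (8) is onto at most four half-spaces. The projection in Step 3 reduces to a quadratic program in $O(k)$ variables. The algorithm stores $O(k)$ vectors, which is the price paid for saving products.

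Put

$$\Lambda=\max\{1,\gamma_1,2\|A\|\},\qquad\tau_m=\max\{s_m,2^{-m}\gamma_1\}.$$

Call an integer $m\ge1$ *admissible* if $2^m\ge\max\{s_m/\gamma_1,R^2/D_1\}$. All large $m$ are admissible. These quantities appear only in the analysis.

**Theorem 3.6.** *Under Conditions 3.1–3.3, Algorithm 3.4 is well defined and has the following properties.*

*(a) For every admissible $m$,*

$$\|v_m-Sv_m\|\le\delta_m,\qquad\|w_m-Tw_m\|\le\delta_m,\qquad\|Av_m-w_m\|\le\frac{4\tau_mR}{\sqrt m}.$$

*(b) The computation of $(v_m,w_m)$ uses at most $112m$ products. The number of evaluations of each of $S$ and $T$ is at most*

$$16m+\frac{\Lambda^2(2D_1+64R^2)}{\kappa^2\delta_{16m}^2}.$$

*(c) If $\delta_k\to0$, then $\{u_k\}$ and $\{v_m\}$ converge strongly to $x^*$.*

*Proof.* The parameter $\gamma_k$ is doubled only when $\gamma_k<c_k\le\|A\|$, so $\gamma_k\le\Lambda$. The two terms in $M_k(x,\xi)$ are orthogonal, so $\|M_k\|\le\max\{\|A\|,\gamma_k\}\le\Lambda$. By construction,

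$$Au_k\in Y_k,\qquad\xi_k\in Y_k^\perp,\qquad r_k=(I-P_k)Ax_k-\gamma_k\xi_k\in Y_k^\perp.\tag{9}$$

**Claim 1.** *For every $k$, we have $x^*\in K_k$. Step 1 is well defined and evaluates each of $S,T$ at most $1+\Lambda^2D_k/(\kappa\delta_k)^2$ times.*

Suppose that $x^*\in K_k$, as is the case for $k=1$. Put

$$z^*=\big(x^*,\gamma_k^{-1}(I-P_k)Ax^*\big),\qquad\text{so that }M_kz^*=Ax^*.$$

By (4), $\langle z^0,z^*-z^0\rangle=\langle u_k,x^*-u_k\rangle\ge0$. If $\langle z^i,z^*-z^i\rangle\ge0$, then by (7) the point $z^*$ satisfies all the constraints (8). Thus $z^{i+1}$ exists, and (4) gives $\langle z^{i+1},z^*-z^{i+1}\rangle\ge0$.

Whenever $z^{i+1}$ is computed, one of the two residuals exceeds $\delta_k$. By (7), either $\|x^{i+1}-x^i\|\ge\kappa\delta_k$ or $\|M_k(z^{i+1}-z^i)\|\ge\kappa\delta_k$. The second constraint in (8) then yields

$$\|z^{i+1}\|^2-\|z^i\|^2\ge\|z^{i+1}-z^i\|^2\ge(\kappa\delta_k/\Lambda)^2.$$

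Evaluations are made at $z^i$ only if $\|z^i\|^2-\|z^0\|^2<D_k$. This proves the bound on their number.

At the final point $z=(x_k,\xi_k)$, the inequality $\langle z,z^*\rangle\ge\|z\|^2$ reads

$$\langle x_k+\gamma_k^{-1}A^*\xi_k,x^*\rangle\ge\|x_k\|^2+\|\xi_k\|^2.$$

Hence $x^*\in K_{k+1}$, and Claim 1 follows by induction.

Put $\Delta_k=\|u_{k+1}\|^2-\|u_k\|^2$. The sets $K_k$ decrease and contain $x^*$, so (4) gives

$$\|u_l-u_k\|^2\le\|u_l\|^2-\|u_k\|^2\quad(l\ge k),\qquad\sum_k\Delta_k\le R^2.\tag{10}$$

**Claim 2.** *Let $W_k=\|x_k\|^2+\|\xi_k\|^2-\|u_k\|^2$. In every good cycle,*

$$\|x_k-u_k\|^2+\|\xi_k\|^2\le W_k\le2\Delta_k,\qquad\|r_k\|\le2\gamma_k\sqrt{\Delta_k}.\tag{11}$$

The first inequality follows from $\langle u_k,x_k-u_k\rangle\ge0$. For the second, write $E=\|x_k\|^2+\|\xi_k\|^2$. We have $u_{k+1}\in K_{k+1}$, and $\langle A^*\xi_k,u_k\rangle=0$ by (9). Using $c_k\le\gamma_k$ and (10), we obtain

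$$\begin{aligned}
E&\le\langle x_k,u_{k+1}\rangle+\gamma_k^{-1}\langle A^*\xi_k,u_{k+1}-u_k\rangle\\
&\le\|x_k\|\|u_{k+1}\|+\|\xi_k\|\sqrt{\Delta_k}\\
&\le\sqrt E\,\big(\|u_{k+1}\|^2+\Delta_k\big)^{1/2}.
\end{aligned}$$

Thus $E\le\|u_k\|^2+2\Delta_k$, that is, $W_k\le2\Delta_k$. Again by (9),

$$\|r_k\|^2=\langle A^*r_k,x_k-u_k\rangle-\gamma_k\langle r_k,\xi_k\rangle\le\gamma_k\|r_k\|\big(\|x_k-u_k\|+\|\xi_k\|\big).$$

Hence $\|r_k\|\le\gamma_k\sqrt{2W_k}\le2\gamma_k\sqrt{\Delta_k}$.

**Claim 3.** *$D_k\le\max\{D_1,32R^2\}$ for all $k$, and $\sum_kD_k\le2D_1+64R^2$.*

In a good long cycle, $D_k\le W_k\le2\Delta_k$, so $D_{k+1}\le32\Delta_k\le32R^2$. In every other cycle $D_k$ is halved. This proves the first bound and shows that $D_{k+1}\le D_k/2+32\Delta_k$ for all $k$. Therefore

$$\sum_{k\le n}D_k\le D_1+\frac12\sum_{k\le n}D_k+32R^2,$$

which gives the second bound.

Part (b) now follows from Claims 1 and 3 and Remark 3.5.

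**Claim 4.** *If $m$ is admissible, there is a set $J_m$ of exactly $m$ accepted cycles in $(m,16m]$ such that*

$$\sum_{k\in J_m}\|r_k\|^2\le16\tau_m^2R^2.\tag{12}$$

For $j<k$, the vectors $q_j$ and $AA^*q_j$ belong to $Y_k$, whereas $q_k\perp Y_k$. By Lemma 2.3, fewer than $m$ cycles satisfy $c_k>s_m$.

Let $p$ be the least integer with $\tau':=2^p\gamma_1\ge\tau_m$. Then $\tau'<2\tau_m$. The definition of $\tau_m$ and admissibility give $|p|\le m$. Consider the nonnegative integers

$$\Phi_k=|\log_2(\gamma_k/\tau')|.$$

We have $\Phi_1\le m$, and $\Phi_k$ changes by $\pm1$ in each cycle. Hence it increases in at least $7.5m$ of the first $16m$ cycles. An increase can occur in only two ways:

- the cycle is not good and $\gamma_k\ge\tau'$;
- the cycle is good and $\gamma_k\le\tau'$.

In the first case $c_k>s_m$, so that case occurs fewer than $m$ times. Thus at least $6.5m$ of the first $16m$ cycles are good and have $\gamma_k\le2\tau_m$.

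Let $\ell$ be the number of good long cycles among the first $16m$. By Claim 3 and admissibility,

$$4\ell-(16m-\ell)=\log_2(D_{16m+1}/D_1)\le m+5\le6m,$$

so $\ell\le4.4m$. Discard these cycles and the first $m$ cycles. At least $1.1m$ accepted cycles in $(m,16m]$ with $\gamma_k\le2\tau_m$ remain. Let $J_m$ consist of $m$ of them. Then (12) follows from (10) and (11).

Part (a) follows from (12) and the definition of a short cycle.

**Claim 5.** *If $\delta_k\to0$, then $u_k\to x^*$, and $x_k\to x^*$ along the accepted cycles.*

By (10), $\{u_k\}$ is a Cauchy sequence, and its limit $u$ satisfies $\|u\|\le R$. By Claim 4 there are infinitely many accepted cycles. Along them, (11) and $\Delta_k\to0$ give

$$x_k\to u,\qquad y_k=Ax_k-r_k\to Au.$$

Along the same cycles, $x_k-Sx_k\to0$ and $y_k-Ty_k\to0$. Closedness at zero gives $u\in\Omega$. Since $\|u\|\le R$, we conclude that $u=x^*$.

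For large $m$, we have $v_m=x_k$ for an accepted cycle $k>m$. This proves (c). □

The residuals $r_k$ are mutually orthogonal, so averaging reduces them. However, averaging may increase the residual of $S$. The second algorithm tests for this and turns each failed test into a new cut.

**Algorithm 3.7.**

**Initialization:** As in Algorithm 3.4. In addition, choose a nonincreasing sequence $\{\eta_k\}$ with $\eta_k\ge\delta_k$.

**Iterative Steps:** Perform Steps 1–3. In each accepted cycle $k$, insert the following step before Step 3. It defines a pair $(\bar x_k,\bar y_k)$ with residual $\bar r_k=A\bar x_k-\bar y_k$, and it groups the accepted cycles into consecutive *blocks*.

**Step 2′.** Let $j$ be the previous accepted cycle. If there is none, or if $\lfloor\log_2j\rfloor<\lfloor\log_2k\rfloor$, open a new block with $(\bar x_k,\bar y_k)=(x_k,y_k)$. Otherwise compute

$$\alpha_k=\frac{\|r_k\|^2}{\|r_k\|^2+\|\bar r_j\|^2},\qquad x'=x_k+\alpha_k(\bar x_j-x_k),\qquad y'=y_k+\alpha_k(\bar y_j-y_k),$$

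where $0/0=0$, and distinguish two cases.

- If $\|x'-Sx'\|\le\eta_k$, add $k$ to the current block and put $(\bar x_k,\bar y_k)=(x',y')$.
- Otherwise *restart*: open a new block with $(\bar x_k,\bar y_k)=(x_k,y_k)$. In Step 3, intersect $K_{k+1}$ also with $G_S(x')$ before computing $u_{k+1}$.

**Output:** As in Algorithm 3.4, with $\bar x_k,\bar y_k,\bar r_k$ in place of $x_k,y_k,r_k$.

Step 2′ uses at most one evaluation of $S$. It uses no product, because $\bar r_k$ is a known combination of $r_k$ and $\bar r_j$. Put

$$\theta_m=\delta_{\lceil m/2\rceil}+\sqrt{3\Lambda R\,\delta_{\lceil m/2\rceil}/\kappa}.$$

**Theorem 3.8.** *Assume Conditions 3.1–3.3. Then Algorithm 3.7 satisfies Theorem 3.6(b), with at most $16m$ additional evaluations of $S$. If $\delta_k\to0$, its outputs $v_m$ converge strongly to $x^*$. Moreover, the following hold for every admissible $m$.*

*(a) $\|v_m-Sv_m\|\le\eta_m$, and*

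$$\|Av_m-w_m\|\le\frac{\tau_mR}{m}\min\left\{4\sqrt m,\ 9+\frac{14R}{\kappa\eta_{16m}}\right\}.\tag{13}$$

*(b) If $T$ is $\mu$-strictly pseudocontractive, then $\|w_m-Tw_m\|\le\theta_m$.*

*(c) If $S$ is $\beta$-strictly pseudocontractive and $\theta_m\le\eta_{16m}$, then $\|Av_m-w_m\|\le9\tau_mR/m$.*

The number $\theta_m$ can be made arbitrarily small at no cost in products. For instance, if $\eta_1\le1$ and $\delta_k=\eta_{32k}^2/k$, then $\theta_m\le\eta_{16m}$ for all large $m$.

*Proof.* Each additional half-space $G_S(x')$ contains $x^*$. The previous proof used only that $K_{k+1}$ is closed and convex, contains $x^*$, and lies in the set displayed in Step 3. Hence its five claims remain valid, and the cost bounds follow.

The pair $(\bar x_k,\bar y_k)$ is a convex combination of pairs $(x_i,y_i)$ from accepted cycles with $k/2<i\le k$. The same is true of the trial pair $(x',y')$ in cycle $k$. Strong convergence therefore follows from Claim 5 above. The bound on $\|v_m-Sv_m\|$ holds by construction.

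Let $B$ be the number of blocks that meet $J_m$.

**Claim 1.** *$\|Av_m-w_m\|\le4\tau_mR\sqrt B/m$.*

When $k$ is added to an existing block, $\bar r_k=(1-\alpha_k)r_k+\alpha_k\bar r_j$, where $\bar r_j\in Y_k$ and $r_k\perp Y_k$. With the convention $1/0=\infty$, this gives

$$\|\bar r_k\|^{-2}=\|\bar r_j\|^{-2}+\|r_k\|^{-2}.$$

Let $J$ be a nonempty intersection of $J_m$ with a block, and let $k=\max J$. Then $\|\bar r_k\|^{-2}\ge\sum_{i\in J}\|r_i\|^{-2}$. By the choice of the output and the Cauchy–Schwarz inequality,

$$|J|\,\|Av_m-w_m\|\le|J|\,\|\bar r_k\|\le\Big(\sum_{i\in J}\|r_i\|^2\Big)^{1/2}.$$

This also holds if $r_i=0$ for some $i\in J$, since then $\bar r_k=0$. Summing over the $B$ blocks and using (12), we get $m\|Av_m-w_m\|\le4\tau_mR\sqrt B$.

**Claim 2.** *There are at most $12R^2/(\kappa\eta_{16m})^2$ restarts in the first $16m$ cycles.*

Consider a restart in cycle $k\le16m$. Let $k_0<k$ be the first cycle of the block that it closes, and put $\Theta=\sum_{i=k_0}^k\Delta_i$. For accepted $i\in[k_0,k]$, (10) and (11) give

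$$\|x_i-u_{k+1}\|\le\|x_i-u_i\|+\|u_i-u_{k+1}\|\le(\sqrt2+1)\sqrt\Theta.$$

The same bound holds for their convex combination $x'$. Since $u_{k+1}\in G_S(x')$, inequality (7) gives $\|x'-u_{k+1}\|>\kappa\eta_k$. Thus $\Theta\ge(\kappa\eta_{16m})^2/6$. Each $\Delta_i$ occurs in at most two of these sums, so the claim follows from (10).

The function $\lfloor\log_2k\rfloor$ takes at most five values on $(m,16m]$. Hence $B$ is at most five plus the number of restarts in this interval. Also $B\le m$. Since $4\sqrt5\le9$ and $4\sqrt{12}\le14$, Claims 1 and 2 prove (13).

In an accepted cycle $i$, (11) gives $\|(x_i,\xi_i)\|^2\le\|u_i\|^2+2\Delta_i\le2R^2$. So the accepted $x_i$ form a set of diameter at most $3\Lambda R$, and so do the accepted $y_i$. Lemma 2.4 applied to $T$ proves (b).

Under the assumptions of (c), the same lemma gives $\|x'-Sx'\|\le\theta_m\le\eta_k$ for every trial point with $m<k\le16m$. Hence there is no restart in this interval, and $B\le5$. Claim 1 now proves (c). □

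## 4. Lower bounds and optimality

A *deterministic method* accesses $(A,S,T)$ through queries, each of which is a product or an evaluation. Each query, the decision to stop, and the output are arbitrary functions of the previous answers. In this section $H_1=H_2=\ell^2$.

The linear part of the next construction is a chain of the kind classical for linear equations, and the case $L=1$ is essentially Nemirovsky's bound [17]. The new part is the operator $S$. It penalizes averaging, and evaluating it does not reveal the next direction of the chain.

**Theorem 4.1.** *Let $n\ge0$, $\sigma,\rho>0$ and $1\le L\le2$. Let $\mathcal P$ be the class of problems (1) such that*

- *$\|A\|\le\sigma$ and $\operatorname{rank}A\le n+2$;*
- *$S$ is directed and $L$-Lipschitz, $I-S$ is demiclosed at zero, and $T$ is constant;*
- *$\Omega\ne\emptyset$ and $\|x^*\|\le\rho$.*

*Suppose that a deterministic method stops on every problem in $\mathcal P$ after finitely many queries, at most $n$ of which are products. If $L>1$, then on some problem in $\mathcal P$ its output $v\in H_1$ satisfies $v\ne Sv$ and*

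$$\|(I-T)Av\|\ge\min\left\{\frac{\sigma\rho}{6\sqrt{n+3}},\ \frac{(L-1)\sigma\rho^2}{32(n+3)\|v-Sv\|}\right\}.\tag{14}$$

*If $L=1$, then $\|(I-T)Av\|\ge\sigma\rho/(2(n+3))$ on some problem in $\mathcal P$.*

*Proof.* First let $L>1$. Put

$$h=\frac{\rho}{\sqrt{n+3}},\qquad\lambda=\frac{1+L}2,\qquad\nu=\frac{L-\lambda}{\sqrt{n+2}},\qquad\varphi(t)=\min\{h,\max\{0,t\}\}.$$

Consider the following data:

- an integer $1\le N\le n+2$;
- orthonormal families $e_0,\dots,e_N\in H_1$ and $f_0,\dots,f_{N-1}\in H_2$, with $f_N:=0$;
- a function $g:\mathbb R\to\mathbb R$ with difference quotients in $[1/3,1]$ and a zero $\zeta\in(0,h)$;
- bounded open intervals $V_1,\dots,V_N$ containing $\zeta$.

Write $t_j=\langle x,e_j\rangle$ and $d_j(t)=\operatorname{dist}(t,\mathbb R\setminus V_j)$. Define

$$Ax=\frac\sigma2\sum_{j=1}^Nt_j(f_{j-1}-f_j),\qquad Ty=b:=\frac{\sigma h}2f_0,\tag{15}$$

$$Sx=(t_0-g(t_0))e_0+\sum_{j=1}^N\varphi_je_j,\qquad\varphi_j=\varphi\big(\lambda t_j+\nu d_j(t_0)\big).\tag{16}$$

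**Claim 1.** *Every such problem belongs to $\mathcal P$, and $Fix(S)=\{x^*\}$ with $x^*=\zeta e_0+h(e_1+\dots+e_N)$.*

Clearly $\|A\|\le\sigma$ and $\operatorname{rank}A\le N$. The displayed point satisfies $Ax^*=b$, $Sx^*=x^*$ and $\|x^*\|\le\rho$.

Conversely, suppose that $Sx=x$. Then $x$ lies in the span of the $e_j$, $t_0=\zeta$, and $0\le t_j\le h$ for $j\ge1$. Since $d_j(\zeta)>0$, the inequality $t_j<h$ would give $\varphi_j>t_j$. Thus $x=x^*$.

Next,

$$\langle x^*-Sx,x-Sx\rangle=(\zeta-t_0+g(t_0))g(t_0)+\sum_{j=1}^N(h-\varphi_j)(t_j-\varphi_j).$$

The first term is nonpositive because $g(t_0)$ lies between $0$ and $t_0-\zeta$. If $\varphi_j<h$, then $\varphi_j\ge\max\{0,\lambda t_j\}\ge t_j$, so the other terms are nonpositive as well. Hence $S$ is directed.

The functions $t-g(t)$, $\varphi$ and $d_j$ are $1$-Lipschitz. So $S$ has Lipschitz constant at most $\lambda+\nu\sqrt N\le L$. Finally, $Sx$ depends continuously on finitely many inner products. Weak convergence of $x_i$ to $x$ therefore implies $Sx_i\to Sx$, and $I-S$ is demiclosed at zero.

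**Claim 2.** *The data can be chosen so that the output satisfies $\langle v,e_N\rangle=0$.*

We choose the data while the method runs. After $k-1$ products we will have fixed $e_0,\dots,e_k$, $f_0,\dots,f_{k-1}$ and $V_1,\dots,V_k$. We also keep an open interval $V\subset V_1\cap\dots\cap V_k$. The function $g$ is already defined outside $V$, with values $-|V|/4$ and $|V|/4$ at the left and right endpoints. Initially $k=1$, $V=V_1=(0,h)$, and $g$ has slope $1$ outside $V$.

Queries are answered as follows.

- *An evaluation of $T$.* Answer $b$.
- *An evaluation of $S$ at $x$.* Divide $V$ into five equal parts. Replace $V$ by the interior of the second or the fourth part, chosen so that it does not contain $\langle x,e_0\rangle$. Assign the prescribed values of $g$ at the new endpoints, and interpolate linearly on the two removed pieces. The new slopes are $1$ and $1/3$. Answer by (16) with $N=k$.
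- *The $k$-th product.* Choose unit vectors $e_{k+1}$ and $f_k$ orthogonal to all vectors chosen or queried so far in their respective spaces, including the present query. Put $V_{k+1}=V$. Answer using (15) with $N=k+1$.

Later choices do not alter these answers. Indeed, if $e_j$ is chosen after $S$ was evaluated at $x$, then $t_j=0$ and $t_0\notin V_j$, so $\varphi_j=0$. If the $k$-th product is $Ax$, then $x\perp e_j$ for $j>k$. If it is $A^*y$, then $y\perp f_j$ for $j\ge k$. In both cases only the terms $j\le k$ of (15) contribute.

The function $g$ can always be completed. After finitely many evaluations of $S$, interpolate linearly on $V$, where the slope is $1/2$. After infinitely many, the intervals shrink to a point $\zeta$ that lies in all of them, and we put $g(\zeta)=0$. In both cases $g$ is continuous, its difference quotients lie in $[1/3,1]$, and its zero belongs to every $V_j$.

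Consequently, any finite or infinite sequence of our answers that contains at most $n$ products agrees with a problem in $\mathcal P$. By assumption, the method can then neither request an $(n+1)$-th product nor run forever. It stops with an output $v$. We treat $Av$ as one more product and complete $g$. Then $N\le n+2$ and $\langle v,e_N\rangle=0$.

**Claim 3.** *This output satisfies (14).*

Since $\langle v,e_N\rangle=0$, we have $v\ne x^*$, and so $v\ne Sv$. Put $a_0=h$ and $a_j=\langle v,e_j\rangle$ for $1\le j\le N$, so that $a_N=0$. By (15),

$$\|(I-T)Av\|=\frac\sigma2X,\qquad X^2:=\sum_{j=1}^N(a_j-a_{j-1})^2.\tag{17}$$

Let $\psi(t)=\operatorname{dist}(t,\{0,h\})$, and take $\varphi_j$ at $x=v$. If $a_j\notin(0,h)$, then $|a_j-\varphi_j|\ge\psi(a_j)$. If $a_j\in(0,h)$, then $\varphi_j-a_j\ge\min\{h-a_j,(\lambda-1)a_j\}$. In both cases $|a_j-\varphi_j|\ge(\lambda-1)\psi(a_j)$. Therefore

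$$Z:=\Big(\sum_{j=1}^N\psi(a_j)^2\Big)^{1/2}\le\frac{2\|v-Sv\|}{L-1}.$$

We now use a discrete form of the Modica–Mortola estimate (see [15]). The sequence $a_j$ goes from $h$ to $0$, and $\psi$ is $1$-Lipschitz. Hence

$$\frac{h^2}4=\int_0^h\psi(t)\,dt\le\sum_{j=1}^N|a_j-a_{j-1}|\big(\psi(a_j)+|a_j-a_{j-1}|\big)\le XZ+X^2.$$

So $X^2\ge h^2/8$ or $XZ\ge h^2/8$. Together with (17), this gives (14).

For $L=1$, take $S=I$ and answer the other queries as above. The point $h(e_1+\dots+e_N)$ is a solution of norm at most $\rho$. Again $a_N=0$, so $X\ge h/\sqrt N\ge\rho/(n+3)$, and (17) gives the assertion. □

For constant $T$ and any $w$, we have

$$\|(I-T)Av\|\le\|Av-w\|+\|w-Tw\|.\tag{18}$$

Thus, for fixed $\kappa$ and $L>1$, (14) matches both branches of (13) when the tolerance for $S$ is at most $\rho$. The match is up to constant factors in the bound and in the number of products.

We now specialize to $\varepsilon$-solutions. Fix $\rho,\varepsilon>0$ and any sequence $1\ge\sigma_1\ge\sigma_2\ge\dots>0$. Consider the consistent problems with $\|x^*\|\le\rho$ and $s_j(A)\le\sigma_j$ for all $j$, where $(S,T)$ ranges over a given class. Let $\mathcal N$ be the least worst-case number of products of a deterministic method that finds an $\varepsilon$-solution of each such problem in finitely many queries. The method may know the parameters of the class. Put

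$$m_1=\min\{m\ge1:\sigma_m\rho/\sqrt m\le\varepsilon\},\qquad m_2=\min\{m\ge1:\sigma_m\rho/m\le\varepsilon\}.$$

**Corollary 4.2.** *(a) Let $1<L\le2$. For the class of directed $L$-Lipschitz operators with $I-S$ and $I-T$ demiclosed at zero,*

$$\frac{m_1}{\lceil144/(L-1)\rceil}-3\le\mathcal N\le1792\,m_1.$$

*The bounds with $L=2$ also hold for the class of all pairs satisfying Condition 3.2 with given $\beta,\mu$, and for its demiclosed subclass considered in [19].*

*(b) For the class of nonexpansive operators, $m_2/4-3\le\mathcal N\le1008\,m_2$.*

*Proof.* For the upper bounds take $\gamma_1=\sigma_m$ and $D_1=\rho^2$, with $m$ specified below. Then $m$ is admissible, $\tau_m\le\sigma_m$ and $\Lambda\le2$. In (a), apply Theorem 3.6 with $m=16m_1$ and $\delta_k=\varepsilon$. In (b), apply Theorem 3.8 with $m=9m_2$, $\eta_k=\varepsilon$, and a constant $\delta_k$ so small that $\theta_m\le\varepsilon$ on the whole class.

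For the lower bounds, apply Theorem 4.1 with $n=\mathcal N$ and $\sigma=\sigma_{n+2}$. Its problems satisfy $s_j(A)\le\sigma_j$ for all $j$. By (18), the output satisfies $\|(I-T)Av\|\le2\varepsilon$.

In (a), we also have $\|v-Sv\|\le\varepsilon$ and $\sigma\le1$. Either branch of (14) then gives

$$\frac{\sigma^2\rho^2}{n+3}\le\frac{144\,\varepsilon^2}{L-1}.$$

Hence $m_1\le\lceil144/(L-1)\rceil(n+3)$. In (b), we get $\sigma\rho/(n+3)\le4\varepsilon$, so $m_2\le4(n+3)$. □

**Remark 4.3.** In part (a), Algorithm 3.4 uses $O(1+\rho^2/(\kappa\varepsilon)^2)$ evaluations. For the class of [19], a standard resisting-oracle argument shows that the order $\rho^2/\varepsilon^2$ cannot be lowered, whatever $A$ is.

To see this, take $T=I$, and suppose that a deterministic method evaluates $S$ at most $n$ times. Count its output as one more query to $S$, and put $h=\rho/\sqrt{n+1}$. Answer the $i$-th distinct query by $p_i=h(e_1+\dots+e_i)$. Here $e_i$ is a unit vector orthogonal to the earlier $e_j$ and to the first $i$ query points. Let $x^*$ be the last $p_i$, and put $Sx=x^*$ at all points that were not queried.

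At the $i$-th query point $x$, we have $\langle x^*-p_i,x-p_i\rangle=0$ and $\|x-Sx\|\ge h$. It follows that $Fix(S)=\{x^*\}$, $\|x^*\|\le\rho$, $S$ is directed, and $I-S$ is demiclosed at zero. So $\|v-Sv\|\le\varepsilon$ forces $n+1\ge\rho^2/\varepsilon^2$.

The algorithms of [3, 8, 16, 19] make products in every step and a bounded number of evaluations per step. In the worst case they therefore need at least of order $\varepsilon^{-2}$ products.

**Example 4.4.** Let $A$ be the integration operator on $L^2(0,1)$, which arises when a signal is recovered from its running integral. Its singular values are of order $1/m$. Let $S$ and $T$ satisfy Conditions 3.1 and 3.2. Run Algorithm 3.4 with $\gamma_1=D_1=1$ and $\delta_k=\varepsilon$, and stop at the first accepted cycle with $\|r_k\|\le\varepsilon$. This uses no spectral information. By Theorem 3.6, it returns an $\varepsilon$-solution after $O(\varepsilon^{-2/3})$ products and $O(\varepsilon^{-2})$ evaluations.

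## 5. Conclusions

Under the hypotheses of [19], with demiclosedness weakened to closedness, strong convergence to the minimum-norm solution can be combined with residual rates governed by the approximation numbers of $A$. For every prescribed nonincreasing positive bound on these numbers, normalized by $\|A\|\le1$, we determined the deterministic worst-case number of products up to constants. Directed operators with any fixed Lipschitz constant above one already require the same order as general demicontractive operators, while nonexpansive operators allow a faster rate.

The rates concern the residuals in (3), not the distance to $x^*$. The analysis assumes exact arithmetic and storage that grows linearly with the number of products. Randomized methods and methods with bounded memory are not treated.
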